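\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amsfonts}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\nb}{\nabla}
\newcommand{\vs}{\vspace{2mm}}

\begin{document}

\begin{center}
{\Large \bf Short Proofs for Stiffness Mitigation in\\[1mm] Gaussian Stochastic Particle Flow Filters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vs

\begin{abstract}
For a Gaussian prior and posterior and a state-independent diffusion matrix, Dai and Daum constructed a stochastic particle flow that follows a general linear log-homotopy. They then showed that a homotopy which optimally trades energy against condition number must solve a second order two-point boundary value problem. We give short, self-contained proofs of both results. For the first, we rewrite the drift so that the homotopy weights and the likelihood disappear. The flow condition, the distribution of the particles and their stability then follow from the same cancellation. For the second, we perturb the optimal homotopy by a tent function and read off the definition of concavity. This replaces the maximum principle and applies to every matrix norm, differentiable or not. We also shorten the proof of their sufficient condition for the optimal homotopy to be non-negative.
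\end{abstract}

{\bf Keywords.} particle flow filters, homotopy, stiffness mitigation, stability, condition number, two-point boundary value problem

\vspace{0.5cm}

\section{Introduction}
Let $p_0(x)$ be a prior density and $p_1(x)$ the corresponding posterior density. A particle flow filter \cite{DH2007} moves samples from the first to the second along a family such as
\begin{equation}
p(x,\lambda)=\frac{p_0^{\al(\lambda)}(x)\,p_1^{\be(\lambda)}(x)}{\Gamma(\lambda)},\qquad \lambda\in[0,1],
\label{homotopy}
\end{equation}
where $\Gamma$ normalizes $p$ and $(\al,\be)$ runs from $(1,0)$ to $(0,1)$. Dai and Daum \cite{DD} used the choice of $\al$ and $\be$ to reduce stiffness. Their main result has two parts. For Gaussian $p_0$ and $p_1$, an explicit stochastic flow has density (\ref{homotopy}) (their Theorems 2.1 and 2.2). Among these flows, one that minimizes a sum of energy and condition number is governed by a scalar boundary value problem (their Theorem 3.1). They add a stability bound (Theorem 2.3) and a condition for the optimal $\be$ to be non-negative (Theorem 3.2). In this paper, we ask how little is needed to prove these five theorems.

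In \cite{DD}, the flow is treated by four separate computations, each carrying $\al$, $\be$ and the likelihood: a matching of coefficients, a check of the mean equation, a check of the covariance equation, and the derivative of a Lyapunov function. We make one computation, which shows that the drift is
\[
f=\dot m+K\nb_x\log p,\qquad \dot P+2K=Q.
\]
Here $m$ and $P$ are the mean and covariance of $p$, and $Q$ is the diffusion matrix. Each of Theorems 2.1--2.3 then takes a single use of $\dot P+2K=Q$.

Drifts centered at the mean are not new. Bunch and Godsill \cite{BG} wrote this one for the straight line homotopy and $Q$ proportional to $P$. The addition of $\frac12Q\nb_x\log p$ to a deterministic drift is used in \cite{DD2023,ZKAM}, and the Lyapunov function comes from \cite{DD2021}. Linear diffusions with prescribed Gaussian marginals are described in general in \cite{STL,BN}, by way of the Fokker--Planck equation together with moment equations or a square root of $P$. Our proof uses none of these three tools. It applies variation of constants \cite{Arn} to one scalar projection of the particle.

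The boundary value problem is obtained in \cite{DD} from the Pontryagin maximum principle, and its version for non-differentiable norms is stated without a separate proof. One could instead quote the Euler--Lagrange equation, or Clarke's inclusion \cite{Cla} in the non-differentiable case, but the quoted theorem then does all the work. We prove both cases, and the regularity of the minimizer, from one displayed inequality. The device of integrating the force term before testing goes back to du Bois-Reymond. Thus the theorems are those of Dai and Daum and the tools are classical. What we offer is a shorter and more elementary route between them.

Section 2 treats the flow and Section 3 the optimal homotopy, with the theorems numbered as in \cite{DD}. Section 4 shows by an example that the boundary value problem can have more than one solution. Section 5 concludes. The proofs are collected in the Appendix and use no result of \cite{DD}.
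\vs

\noindent
{\em Notations}.

A dot denotes the derivative in $\lambda$, taken at fixed $x$ for functions of $(x,\lambda)$. The gradient is $\nb_x$, the Hessian is $\nb_x\nb_x^T$, and the trace is $tr$. For symmetric matrices, $X\geq Y$ (or $X>Y$) means that $X-Y$ is positive semi-definite (or definite), and $\lambda_{min}(X)$ is the smallest eigenvalue. Given a matrix norm $\|\cdot\|$, the condition number is $\kappa(X)=\|X\|\,\|X^{-1}\|$.

\section{Stochastic Particle Flow in Centered Form}
Let $x\in\mathbb{R}^n$ and let $h(x)$ be the likelihood, so that $p_1$ is proportional to $p_0h$. Densities are positive and twice continuously differentiable. The weights in (\ref{homotopy}) are continuously differentiable, with $\al(0)=\be(1)=1$ and $\al(1)=\be(0)=0$. We take $\al+\be\neq0$, as the gains of \cite{DD} have this sum in their denominators. Write
\[
s=\nb_x\log p,\quad M=-\nb_x\nb_x^T\log p,\quad A=-\nb_x\nb_x^T\log p_0,\quad B=-\nb_x\nb_x^T\log h .
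\]
The assumptions of \cite{DD} are the following.
\begin{description}
\item[(A1)] $\nb_x\log p_0$ and $\nb_x\log p_1$ are affine functions of $x$.
\item[(A2)] $M(\lambda)$ is invertible for every $\lambda\in[0,1]$.
\end{description}
By (A1), $\log p$ is quadratic in $x$. Since $p$ is integrable, it is Gaussian and $M>0$. Its covariance $P=M^{-1}$ and mean $m$ are continuously differentiable in $\lambda$, and
\begin{equation}
Ps=m-x.
\label{score}
\end{equation}

The particles obey
\begin{equation}
dx=f(x,\lambda)\,d\lambda+q(\lambda)\,dw_\lambda,\qquad Q=qq^T,
\label{flow}
\end{equation}
where $w_\lambda$ is a standard Brownian motion and the matrix $q$ is deterministic and square integrable. In our notation, the drift of Dai and Daum is
\begin{equation}
f=K_1s+K_2\nb_x\log h,\qquad K_1=\tfrac12(Q-bPBP+aP),\qquad K_2=bP,
\label{drift}
\end{equation}
in which
\[
a=\frac{\dot\al+\dot\be}{\al+\be},\qquad b=\frac{\al\dot\be-\dot\al\be}{\al+\be}.
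\]
The next lemma is the only place where these expressions are used.
\vs

{\sc Lemma 2.1.} {\em Under (A1) and (A2), the drift (\ref{drift}) equals
\begin{equation}
f=\dot m+Ks,\qquad K=\tfrac12(Q-\dot P).
\label{centered}
\end{equation}
In particular, $K$ is symmetric, and the Jacobian matrix $F=[\partial f_i/\partial x_j]$ is $-KM$.}
\vs

Particle flows are usually derived from the condition below \cite{DH2013}, which is the gradient of the Fokker--Planck equation after division by $p$.
\vs

{\sc Theorem 2.1.} {\em Assume (A1) and (A2). For every $Q(\lambda)\geq0$ independent of $x$, the drift (\ref{drift}) satisfies
\begin{equation}
\dot s=-\nb_x div(f)+Mf-F^Ts+\nb_x\Big[\frac{1}{2p}\sum_{i,j}\frac{\partial^2(pQ_{i,j})}{\partial x_i\partial x_j}\Big].
\label{cond}
\end{equation}}

The particles also have the intended distribution.
\vs

{\sc Theorem 2.2.} {\em Assume (A1) and (A2). Let $x(\lambda)$ solve (\ref{flow}) with the drift (\ref{drift}), where $x(0)$ has density $p_0$ and is independent of the Brownian motion. Then $x(\lambda)$ has density (\ref{homotopy}) for every $\lambda\in[0,1]$.}
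\vs

For stability, let $\tilde x$ be the difference of two solutions of (\ref{flow})--(\ref{drift}) driven by the same Brownian motion.
\vs

{\sc Theorem 2.3.} {\em Assume (A1), (A2) and
\begin{description}
\item[(A3)] $M(\lambda)\geq M_0>0$ on $[0,1]$ for a constant matrix $M_0$.
\end{description}
If $Q(\lambda)\geq\rho I$ on $[0,1]$ for a constant $\rho\geq0$, then
\begin{equation}
\tilde x^TM_0\tilde x\leq ce^{-r\lambda},\qquad \lambda\in[0,1],
\label{stable}
\end{equation}
where $c=\tilde x(0)^TM(0)\tilde x(0)$ and $r=\rho\,\lambda_{min}(M_0)$.}
\vs

The choices $\rho=0$ and $\rho=\inf_\lambda\lambda_{min}(Q)$ give the two parts of the stability theorem in \cite{DD}.

\section{Optimal Homotopy through Concavity}
As in \cite{DD}, we now set $\al+\be=1$, so that $M=A+\be B$. In this section, $A$ and $B$ may be any constant symmetric matrices with $A>0$ and $A+B>0$, as they are under (A1). The set $D=\{t\in\mathbb{R}:A+tB>0\}$ is then an open interval containing $[0,1]$. For a matrix norm and a weight $\mu\geq0$, the problem is to minimize
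\begin{equation}
J(\be)=\int_0^1\big[\tfrac12\dot\be^2+\mu k(\be)\big]d\lambda,\qquad k(t)=\kappa(A+tB).
\label{obj}
\end{equation}
We call $\be$ {\em admissible} if it is absolutely continuous, the control $u=\dot\be$ is square integrable, $\be(0)=0$, $\be(1)=1$, and $\be$ stays in $D$. The last requirement is (A2). We call $\be^*$ {\em optimal} if it minimizes $J$ over the admissible paths.

For every norm, $k$ is locally Lipschitz on $D$ and has left and right derivatives $k'_-\leq k'_+$. Indeed, a smooth matrix function $X(t)$ satisfies
\[
\|X(t+\epsilon)\|=\|X(t)+\epsilon X'(t)\|+O(\epsilon^2),
\]
and the first term on the right is convex in $\epsilon$. So $\|X(t)\|$ has the stated properties, and $k$ is a product of two positive functions of this kind. The interval $[k'_-,k'_+]$ is the subdifferential of $k$.
\vs

{\sc Theorem 3.1.} {\em Let $\be^*$ be optimal for (\ref{obj}). If $k$ is continuously differentiable, then $\be^*$ is twice continuously differentiable and
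\begin{equation}
\ddot\be^*=\mu k'(\be^*),\qquad \be^*(0)=0,\quad\be^*(1)=1.
\label{bvp}
\end{equation}
For an arbitrary matrix norm, $\be^*$ has a Lipschitz derivative and
\begin{equation}
\mu k'_-(\be^*)\leq\ddot\be^*\leq\mu k'_+(\be^*)\quad\textrm{almost everywhere.}
\label{inclusion}
\end{equation}}

{\sc Remark 3.1.} Our choice of admissible paths loses no generality. Continuously differentiable admissible paths are dense among all admissible ones in the $L_2$ distance between controls, and $J$ is continuous in that distance. Hence a minimizer over continuous, piecewise continuous or bounded controls is optimal in our sense. For such controls one may also drop (A2) and give singular matrices infinite condition number, as in \cite{DD}. If $\mu=0$ or $B$ is a multiple of $A$, the only minimizer is then the straight line. Otherwise $k(t)\geq\textrm{const}/|t-t_0|$ near a finite endpoint $t_0$ of $D$, so a Lipschitz path reaching $t_0$ has infinite cost.
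\vs

A norm is {\em monotone} if $0<X\leq Y$ implies $\|X\|\leq\|Y\|$.
\vs

{\sc Theorem 3.2.} {\em Suppose that the norm is monotone, $A>0$, $B>0$ and $\kappa(B)\leq\kappa(A)$. Then every optimal $\be^*$ is non-negative on $[0,1]$.}
\vs

{\sc Remark 3.2.} We keep from \cite{DD} the idea of raising a negative part of $\be^*$ to zero. There this is done on an interval at whose right end $\be^*$ is still negative, so the comparison path has a jump. Comparing with $\max\{\be^*,0\}$ avoids the jump and the choice of an interval. The theorem also covers the nuclear norm used in the experiment of \cite{DD}. That norm is the trace on positive definite matrices, so it is monotone.

\section{An Example}
Theorem 3.1 is a necessary condition, which is also what the proof in \cite{DD} establishes. The following example, not needed for any of the proofs, shows that one cannot add that (\ref{bvp}) has only one solution.

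Take the spectral norm, $A=\textrm{diag}(N,1)$ and $B=\textrm{diag}(N+1,1)$ with $N>1$. For $1+t>1/N$ we have $k(t)=N+1-1/(1+t)$, and the equation is $\ddot\be=\mu/(1+\be)^2$.

Let $\eta_v(\tau)$ solve $\eta''=\eta^{-2}$ with $\eta(0)=1$ and $\eta'(0)=v$. Then $\frac12(\eta')^2+1/\eta=1/\delta$, where $\delta=(1+v^2/2)^{-1}$, and so $\eta_v\geq\delta$. The function $\eta_v$ is convex, with $\eta_v''\geq\frac14$ while $\eta_v\leq2$. It therefore crosses the level $2$ at a single time $\theta(v)>0$, with positive slope, and $\theta$ is continuous. Until then $(\eta')^2\geq(\eta-\delta)/\delta$, whence
\[
\theta(v)\leq2\int_\delta^2\sqrt{\frac{\delta}{\eta-\delta}}\,d\eta\leq4\sqrt{2\delta}\longrightarrow0\quad\textrm{as }v\to\pm\infty.
\]
So there are $v_1<0<v_2$ with a common value $\theta=\theta(v_1)=\theta(v_2)$. Choose $\mu=\theta^2$ and $N>1+\frac12\max\{v_1^2,v_2^2\}$. Then $\be_i(\lambda)=\eta_{v_i}(\theta\lambda)-1$, $i=1,2$, are two different admissible solutions of (\ref{bvp}).

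\section{Conclusions}
For Gaussian densities and state-independent diffusion, the flow of Dai and Daum depends on the homotopy only through the mean and covariance. Once this is made explicit, its correctness and stability reduce to $\dot P+2K=Q$. The equation for the optimal homotopy expresses that a certain function is both concave and convex, and in this form the argument extends to non-differentiable norms. We make no claim about the distribution of the particles when (A1) fails.

\newpage
\begin{center}
{\Large \bf Appendix}
\end{center}

We begin with a matrix inequality that is needed only for Theorem 3.2. Its proof condenses the convexity argument of Marshall and Olkin \cite{MO}, on which \cite{DD} also relies.
\vs

\noindent
{\bf Lemma A.1.} {\em Let $A$, $B$ and $C=A-dB$ be positive definite, with $d>0$. If the norm is monotone and $\kappa(B)\leq\kappa(A)$, then $\kappa(A)\leq\kappa(C)$.}

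{\bf Proof}: Condition numbers are invariant under scaling, so after changing $d$ we may assume $\|A\|=\|B\|=1$. Then $\|C\|\geq1-d$. Also $d<1$ by monotonicity, since $(d+\epsilon)B\leq A$ for some $\epsilon>0$. With $X=(1-d)C^{-1}-A^{-1}$ and $Y=B^{-1}-A^{-1}$, expanding and using $C+dB=A$ gives
\[
0\leq XCX+dYBY=(1-d)^2C^{-1}+dB^{-1}-A^{-1}.
\]
Hence
\[
\kappa(A)=\|A^{-1}\|\leq(1-d)^2\|C^{-1}\|+d\|B^{-1}\|\leq(1-d)\kappa(C)+d\kappa(A).
\]
Subtract $d\kappa(A)$ and divide by $1-d$. Q.E.D.
\vs

\noindent
{\bf Proof of Lemma 2.1}

We have $s=(\al+\be)\nb_x\log p_0+\be\nb_x\log h$ and $b=\dot\be-a\be$, so
\[
\dot s=as+b\nb_x\log h .
\]
Differentiating in $x$ gives $\dot M=aM+bB$. Hence $\dot P=-P\dot MP=-aP-bPBP$, and $K_1=\frac12(Q+\dot P)+aP$. Therefore
\[
f=\tfrac12(Q+\dot P)s+P(as+b\nb_x\log h)=\tfrac12(Q+\dot P)s+P\dot s .
\]
By (\ref{score}), $P\dot s=\dot m-\dot Ps$, which gives (\ref{centered}). Q.E.D.
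\vs

\noindent
{\bf Proof of Theorem 2.1}

Since $\nb_x\nb_x^Tp=p\,(ss^T-M)$, the bracket in (\ref{cond}) is $\frac12[s^TQs-tr(QM)]$, with gradient $-MQs$. The divergence of $f$ is constant in $x$, and $-F^T=MK$. The right hand side of (\ref{cond}) is thus
\[
M(f+Ks-Qs)=M[\dot m+(2K-Q)s]=M(\dot m-\dot Ps)=\dot s .
\]
Q.E.D.
\vs

\noindent
{\bf Proof of Theorem 2.2}

By (\ref{score}) and (\ref{centered}), $y=x-m$ satisfies $dy=-KMy\,d\lambda+q\,dw_\lambda$. Fix $\lambda_1\in[0,1]$ and $v\in\mathbb{R}^n$, and let $\xi$ solve the linear equation $\dot\xi=MK\xi$ with $\xi(\lambda_1)=v$. The product rule gives
\[
d(\xi^Ty)=\xi^Tq\,dw_\lambda,\qquad
\frac{d}{d\lambda}(\xi^TP\xi)=\xi^T(\dot P+2K)\xi=\xi^TQ\xi .
\]
By the first identity, $v^Ty(\lambda_1)$ is the sum of $\xi(0)^Ty(0)$ and the Wiener integral $\int_0^{\lambda_1}\xi^Tq\,dw_\lambda$. These are independent Gaussian variables with mean zero. By the second identity, their variances add up to
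\[
\xi(0)^TP(0)\xi(0)+\int_0^{\lambda_1}\xi^TQ\xi\,d\lambda=v^TP(\lambda_1)v .
\]
As $v$ is arbitrary, $x(\lambda_1)$ is Gaussian with mean $m(\lambda_1)$ and covariance $P(\lambda_1)$. Q.E.D.
\vs

\noindent
{\bf Proof of Theorem 2.3}

Let $V=\tilde x^TM\tilde x$. Since $d\tilde x=-KM\tilde x\,d\lambda$ and $\dot M=-M\dot PM$,
\[
\dot V=-\tilde x^TM(\dot P+2K)M\tilde x=-\tilde x^TMQM\tilde x\leq-\rho\,\tilde x^TM^2\tilde x\leq-rV .
\]
The last step holds because every eigenvalue of $M$ is at least $\lambda_{min}(M_0)$. So $e^{r\lambda}V$ does not increase, and $\tilde x^TM_0\tilde x\leq V\leq ce^{-r\lambda}$. Q.E.D.
\vs

\noindent
{\bf Proof of Theorem 3.1}

The functions $g_\pm=\mu k'_\pm(\be^*)$ are bounded and measurable on $[0,1]$. Integrate them twice from $0$ to obtain $G_\pm$ with $\ddot G_\pm=g_\pm$ almost everywhere, and put $\psi_\pm=\be^*-G_\pm$.

For $0\leq\lambda_1<\lambda_2<\lambda_3\leq1$, let $\phi$ be the tent function that equals $1$ at $\lambda_2$, vanishes outside $(\lambda_1,\lambda_3)$, and is linear on $[\lambda_1,\lambda_2]$ and $[\lambda_2,\lambda_3]$. The path $\be^*+\epsilon\phi$ is admissible for small $|\epsilon|$. Optimality, dominated convergence and an integration by parts give
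\begin{align*}
0&\leq\lim_{\epsilon\downarrow0}\frac{J(\be^*+\epsilon\phi)-J(\be^*)}{\epsilon}
=\int_0^1(\dot\be^*\dot\phi+g_+\phi)\,d\lambda=\int_0^1\dot\psi_+\dot\phi\,d\lambda\\
&=\frac{\psi_+(\lambda_2)-\psi_+(\lambda_1)}{\lambda_2-\lambda_1}-\frac{\psi_+(\lambda_3)-\psi_+(\lambda_2)}{\lambda_3-\lambda_2}.
\end{align*}
This says that $\psi_+$ is concave. Letting $\epsilon\uparrow0$ instead reverses the inequality and replaces $g_+$ by $g_-$, so $\psi_-$ is convex.

If $k$ is continuously differentiable, then $\psi_+=\psi_-$ is affine and $g_+$ is continuous. This is (\ref{bvp}).

For a general norm, $\dot\psi_+$ is non-increasing and $\dot\psi_-$ is non-decreasing. At any two points $\lambda_1<\lambda_2$ where $\be^*$ is differentiable, this reads
\[
\int_{\lambda_1}^{\lambda_2}g_-\,d\lambda\leq\dot\be^*(\lambda_2)-\dot\be^*(\lambda_1)\leq\int_{\lambda_1}^{\lambda_2}g_+\,d\lambda .
\]
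So $\dot\be^*$ agrees almost everywhere with a Lipschitz function, of which $\be^*$ is the integral. Dividing by $\lambda_2-\lambda_1$ and letting $\lambda_2\downarrow\lambda_1$ gives (\ref{inclusion}) for almost every $\lambda_1$. Q.E.D.
\vs

\noindent
{\bf Proof of Theorem 3.2}

The path $\be^+=\max\{\be^*,0\}$ is admissible. Where $\be^*<0$, Lemma A.1 with $d=-\be^*$ gives $k(0)\leq k(\be^*)$. Therefore
\[
0\geq J(\be^*)-J(\be^+)\geq\tfrac12\int_{\{\be^*<0\}}(\dot\be^*)^2d\lambda .
\]
So the absolutely continuous function $\min\{\be^*,0\}$ has derivative zero almost everywhere. It vanishes at $\lambda=0$, hence on all of $[0,1]$. Q.E.D.

\end{document}
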